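# A Characterization of the Variants of Tubal Nuclear Norm That Are Never Worse for Uniform Tensor Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex variants of the Tubal Nuclear Norm (TNN), such as the $l_1-\alpha l_2$ metric, are meant to recover more tensors than TNN. We determine which variants recover at least as many. Call a penalty *safe* at a given rank if, for every frontal size and every linear design under which TNN recovers all tensors up to that rank, global minimization of the penalty does so too. We characterize the safe penalties among all functions of the Fourier singular values. For matrices, every symmetric, concave, nonnegative penalty with a mild strictness property is safe. For tensors with at least two frontal slices, the only continuous penalties that are safe at every multi-rank are the strictly increasing functions of TNN. With at least three slices, neither the $l_1-\alpha l_2$ metric with $\alpha>0$ nor any nonlinear separable penalty of the Fourier singular values is safe at any positive tubal rank. Averaging the singular values over the slices before penalizing them restores the matrix theory for tubal rank. The averaged $l_1-\alpha l_2$ metric is safe at tubal rank $r$ exactly for weights up to an explicit $\alpha_r\in[\sqrt2,2)$, and at $\alpha=1$ it is strictly better than TNN.

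## 1 Introduction

Recovering a tensor $\mathcal L^*\in\mathbb R^{d_1\times d_2\times d_3}$ from a few linear measurements requires a low-dimensional model. In the tensor Singular Value Decomposition (t-SVD) framework [Kilmer *et al.*, 2013], the model is a bound on the tubal rank or the multi-rank, and the standard convex penalty is TNN [Lu *et al.*, 2018]. Since TNN shrinks large singular values, many works replace it by a non-convex function of the singular values of the Fourier block-diagonal matrix. Examples are the Schatten-$p$ penalty [Kong *et al.*, 2018], the Laplace penalty [Xu *et al.*, 2019], and the $l_1-\alpha l_2$ metric of [Wang *et al.*, 2020], which is our starting point. That paper proves stable recovery under a multi-rank Restricted Isometry Property (RIP), and compares the metric with TNN by experiments.

For vectors, such replacements have a firm justification. Whenever $l_1$ minimization recovers all $r$-sparse vectors, so do concave separable penalties [Gribonval and Nielsen, 2007]. Under a strictness condition, so do symmetric concave penalties such as $l_1-l_2$ [Tran and Webster, 2019]. For matrices, the separable case follows from the concave Mirsky inequality [Oymak *et al.*, 2011; Yue and So, 2016; Foucart, 2018].

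That inequality does not cover non-separable penalties. Indeed, the RIP condition of [Li and Zhang, 2023] for the matrix $l_1-l_2$ metric is more demanding than the one for the nuclear norm [Cai and Zhang, 2014]. For tensors there is a second difficulty: the rank bound is imposed on each Fourier slice, so it partly resembles a fixed support. [Tran and Webster, 2019] gave a vector example in which $l_1$ succeeds on a fixed support while $l_1-l_2$ fails. Our negative results build on this phenomenon.

We give a complete comparison criterion in §3 and apply it in §4 and §5.

- **A criterion.** For an arbitrary function of the Fourier singular values, safety is equivalent to one explicit inequality (Theorem 1).
- **TNN cannot be uniformly improved.** If $d_3\ge2$, a penalty that is safe at every multi-rank must preserve the strict order defined by TNN (Theorem 2). No concavity, continuity or unitary invariance is assumed.
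- **The usual variants are not safe.** For $d_3\ge3$ this holds even at a single tubal rank (Theorem 3). For large $d_3$, the metric of [Wang *et al.*, 2020] with $0<\alpha<2$ can lose about $\frac\alpha2\sqrt{\min\{d_1,d_2\}}$ in recoverable tubal rank, while it never gains more than one (Theorem 4).
- **A repair.** For tubal rank, a penalty of the slice-averaged singular values is safe exactly when its matrix version is. We find the sharp range of $\alpha$ for $l_1-\alpha l_2$, and show a strict gain at $\alpha=1$ (Theorems 5 and 6).

All results concern uniform recovery by global minimizers. The negative results use worst-case designs, so they do not contradict good performance under random designs.

## 2 Notations and Preliminaries on t-SVD

All tensors are real, and $d:=\min\{d_1,d_2\}$. Vectors of singular values are non-ascending and are continued by zeros. Table 1 collects the other notation.

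Table 1: Some notations

| Notation | Description |
|---|---|
| $\widetilde{\mathcal T}^{(k)}$ | $k$th frontal slice of $\mathrm{fft}(\mathcal T,[],3)$, called slice $k$ |
| $\overline{\mathbf T}$ | block-diagonal matrix with blocks $\widetilde{\mathcal T}^{(1)},\dots,\widetilde{\mathcal T}^{(d_3)}$ |
| $\boldsymbol\sigma(\mathbf M)$ | singular values of a matrix |
| $\mathrm{tail}_j(\mathbf v)$ | sum of all but the $j$ largest entries of $\mathbf v\ge0$ |
| $\mathbf 1_n$ | vector of $n$ ones |
| $\mathbf r_{\rm m}(\mathcal T)$ | multi-rank, the vector of ranks of the slices |
| $\mathbb L_{\mathbf r}$ | tensors with $\mathbf r_{\rm m}(\mathcal T)\le\mathbf r$ entrywise |
| $\mathcal T_{[\mathbf r]}$ | truncation keeping $r_k$ leading SVD terms of slice $k$ |

A scalar $r$ in place of $\mathbf r$ means $(r,\dots,r)$, so $\mathbb L_r$ consists of the tensors of tubal rank at most $r$. A family of slices comes from a real tensor exactly when slice $1$ is real and slices $k$ and $d_3+2-k$ are conjugate. All multi-ranks, SVDs and slice-wise constructions below are chosen to respect this symmetry.

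**Definition 1** ([Lu *et al.*, 2018; Wang *et al.*, 2020])**.** *TNN and the $\circledast-\alpha\mathrm F$ metric are*
$$\|\mathcal T\|_\circledast:=\tfrac1{d_3}\|\overline{\mathbf T}\|_*,\qquad \|\mathcal T\|_{\alpha,\circledast-\mathrm F}:=\tfrac1{d_3}\big(\|\overline{\mathbf T}\|_*-\alpha\|\overline{\mathbf T}\|_{\rm F}\big).$$

**Definition 2.** *Fix $d_3$. A penalty is a real function $F$ on tensors of all frontal sizes $d_1\times d_2$ that is unchanged by appending zero rows and columns. The spectrum of $\mathcal T$ is the array $\mathbf x=(\mathbf x_1,\dots,\mathbf x_{d_3})$ with $\mathbf x_k=\boldsymbol\sigma(\widetilde{\mathcal T}^{(k)})$. A penalty is spectral if $F(\mathcal T)=f(\mathbf x)$ for some function $f$.*

**Definition 3.** *A design is a linear map $\mathfrak X:\mathbb R^{d_1\times d_2\times d_3}\to\mathbb R^N$. We say that $F$ recovers $\mathbb L_{\mathbf r}$ under $\mathfrak X$ if every $\mathcal L\in\mathbb L_{\mathbf r}$ is the unique minimizer of $F(\mathcal Z)$ subject to $\mathfrak X(\mathcal Z)=\mathfrak X(\mathcal L)$.*

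We use three classical facts.

**(F1)** [Mirsky, 1960] For complex matrices, $\|\boldsymbol\sigma(\mathbf A)-\boldsymbol\sigma(\mathbf B)\|_1\le\|\mathbf A-\mathbf B\|_*$.

**(F2)** [Marshall *et al.*, 2011] Let $g$ be symmetric and concave on nonnegative vectors, and suppose $\mathrm{tail}_j(\mathbf v)\ge\mathrm{tail}_j(\mathbf u)$ for all $j\ge0$. If $\|\mathbf v\|_1=\|\mathbf u\|_1$, or if $g$ is nondecreasing, then $g(\mathbf v)\ge g(\mathbf u)$. A nonnegative concave $g$ is automatically nondecreasing.

**(F3)** (Horn's inequalities, see [Fulton, 2000].) For $I=\{i_1<\dots<i_p\}$, let $\pi(I)$ be the partition $(i_p-p,\dots,i_1-1)$. Let $I,J,K\subseteq\{1,\dots,n\}$ have equal size and positive Littlewood–Richardson coefficient $c^{\pi(K)}_{\pi(I),\pi(J)}$. Then the non-ascending eigenvalues of $n\times n$ Hermitian matrices satisfy
$$\sum_{k\in K}\lambda_k(\mathbf A+\mathbf B)\le\sum_{i\in I}\lambda_i(\mathbf A)+\sum_{j\in J}\lambda_j(\mathbf B).$$

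Define the *margin* of a matrix and of a tensor by
$$\mu_r(\mathbf H):=\sum_{i>r}\sigma_i(\mathbf H)-\sum_{i\le r}\sigma_i(\mathbf H),\qquad \mu_{\mathbf r}(\mathcal H):=\sum_k\mu_{r_k}(\widetilde{\mathcal H}^{(k)}).$$
The next lemma is the tensor form of the standard null space property (see [Oymak *et al.*, 2011]).

**Lemma 1.** *TNN recovers $\mathbb L_{\mathbf r}$ under $\mathfrak X$ if and only if $\mu_{\mathbf r}(\mathcal H)>0$ for all nonzero $\mathcal H\in\ker\mathfrak X$.*

*Proof.* For $\mathcal L\in\mathbb L_{\mathbf r}$, applying (F1) in each slice gives $\|\overline{\mathbf L}+\overline{\mathbf H}\|_*\ge\|\overline{\mathbf L}\|_*+\mu_{\mathbf r}(\mathcal H)$. Equality holds for $\mathcal L=-\mathcal H_{[\mathbf r]}$. ∎

## 3 The Proposed Criterion for Safe Penalties

### 3.1 A Singular Value Inequality

Lemma 1 involves the singular values of a difference $\mathcal Z-\mathcal L$, whereas a spectral penalty sees those of $\mathcal Z$ and $\mathcal L$. We now connect the two. Let $\mathbf x,\mathbf z$ be vectors of singular values with $x_{r+1}=0$. Define their *gap* by
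$$\gamma_r(\mathbf x,\mathbf z):=\mathrm{tail}_r(\mathbf z)-\sum_{i\le r}|z_i-x_i|=\|\mathbf z\|_1-\|\mathbf x\|_1-2\sum_{i\le r}(z_i-x_i)_+.\tag{1}$$
For spectra, put $\gamma_{\mathbf r}(\mathbf x,\mathbf z):=\sum_k\gamma_{r_k}(\mathbf x_k,\mathbf z_k)$.

**Lemma 2.** *Let $\mathbf L,\mathbf Z$ be complex matrices with $\operatorname{rank}\mathbf L\le r$. Let $\mathbf x,\mathbf z,\mathbf h$ be the singular values of $\mathbf L,\mathbf Z,\mathbf Z-\mathbf L$. For every $S\subseteq\{1,\dots,r\}$ of size $m$,*
$$\mathrm{tail}_{2r-m}(\mathbf h)-\sum_{i\le m}h_i\ \le\ \mathrm{tail}_r(\mathbf z)-\sum_{i\in S}|z_i-x_i|.\tag{2}$$
*In particular, $\mu_r(\mathbf Z-\mathbf L)\le\gamma_r(\mathbf x,\mathbf z)$.*

*Proof.* By (F1), replacing $\mathbf Z$ by its best rank-$r$ approximation changes the left side by at most $\mathrm{tail}_r(\mathbf z)$. We may therefore assume $\operatorname{rank}\mathbf Z\le r$, so that $h_{2r+1}=0$. The case $m=0$ is then trivial.

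Pad the matrices to a square size $n/2\ge2r$, and write $i^*=n+1-i$. The Hermitian dilation $\left[\begin{smallmatrix}0&\mathbf M\\ \mathbf M^{\mathsf H}&0\end{smallmatrix}\right]$ has eigenvalues $\lambda_i=\sigma_i(\mathbf M)$ and $\lambda_{i^*}=-\sigma_i(\mathbf M)$ for $i\le n/2$. Let $P=\{i\in S:x_i\ge z_i\}$, $Q=S\setminus P$ and $M=\{r+1,\dots,r+m\}$. Take
$$I=P\cup M\cup Q^*,\qquad K=P\cup M^*\cup Q^*,\qquad J=\{1,\dots,m\}\cup\{2r-m+1,\dots,2r\}^*.$$

Put $\ell=n-2r-m$. The diagram of $\pi(J)$ is an $m\times\ell$ rectangle. Since $M^*=M+\ell$, the partition $\pi(K)$ arises from $\pi(I)$ by adding $\ell$ boxes to each of $m$ consecutive rows of equal length. The skew diagram $\pi(K)/\pi(I)$ is thus a translate of $\pi(J)$, and the Littlewood–Richardson coefficient is $1$.

Apply (F3) to the dilations of $\mathbf Z$ and $\mathbf L-\mathbf Z$. The indices in $M$ and $M^*$ contribute zero, so
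$$\sum_Px_i-\sum_Qx_i\le\sum_Pz_i-\sum_Qz_i+\sum_{i\le m}h_i-\mathrm{tail}_{2r-m}(\mathbf h).$$
This is (2). ∎

The bound $\mu_r\le\gamma_r$ is attained for every pair $\mathbf x,\mathbf z$.

**Lemma 3.** *(i) For $a,b,t\ge0$, there are real $2\times2$ matrices $\mathbf L,\mathbf Z$ of rank at most one, with norms $a+t$ and $b+t$ respectively, such that $\mathbf Z-\mathbf L=\operatorname{diag}(a,b)$.*

*(ii) For $\mathbf x,\mathbf z$ as in (1), there are real matrices $\mathbf L,\mathbf Z$, of any sufficiently large size, with these singular values and with $\mu_r(\mathbf Z-\mathbf L)=\gamma_r(\mathbf x,\mathbf z)$.*

*Proof.* (i) For unit vectors $\mathbf u,\mathbf v$ at angle $\omega$, the symmetric matrix $(b+t)\mathbf v\mathbf v^\top-(a+t)\mathbf u\mathbf u^\top$ has trace $b-a$ and determinant $-(a+t)(b+t)\sin^2\omega$. Choose $\omega$ so that the determinant is $-ab$. The eigenvalues are then $b$ and $-a$. Orthogonal factors on the left and right bring the matrix to $\operatorname{diag}(a,b)$.

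(ii) For $i\le r$, apply (i) with
$$t_i=(\min\{x_i,z_i\}-z_{r+1})_+,\qquad a_i=x_i-t_i,\qquad b_i=z_i-t_i.$$
Form the direct sums of these blocks. Append the diagonal entries $z_{r+1},z_{r+2},\dots$ to $\mathbf Z$, and zeros to $\mathbf L$. Since $\min\{a_i,b_i\}\le z_{r+1}\le\max\{a_i,b_i\}$, the $r$ largest singular values of $\mathbf Z-\mathbf L$ are the numbers $\max\{a_i,b_i\}$. Its margin is therefore $\mathrm{tail}_r(\mathbf z)-\sum_i|a_i-b_i|=\gamma_r(\mathbf x,\mathbf z)$. ∎

### 3.2 The Criterion

**Definition 4.** *A penalty is safe at $\mathbf r$ if it recovers $\mathbb L_{\mathbf r}$ under every design, of any frontal size, under which TNN recovers $\mathbb L_{\mathbf r}$.*

**Theorem 1** (Characterization of safe penalties)**.** *(i) A penalty $F$ is safe at $\mathbf r$ if and only if*
$$\mathcal L\in\mathbb L_{\mathbf r},\quad\mu_{\mathbf r}(\mathcal Z-\mathcal L)>0\quad\Longrightarrow\quad F(\mathcal Z)>F(\mathcal L).\tag{3}$$
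*(ii) A spectral penalty is safe at $\mathbf r$ if and only if $f(\mathbf z)>f(\mathbf x)$ for all spectra such that $\mathbf x$ has multi-rank at most $\mathbf r$ and $\gamma_{\mathbf r}(\mathbf x,\mathbf z)>0$, that is,*
$$\sum_k\sum_{i\le r_k}|z_{ki}-x_{ki}|<\sum_k\sum_{i>r_k}z_{ki}.\tag{4}$$

*Proof.* (i) Condition (3) implies safety by Lemma 1. Conversely, if $\mu_{\mathbf r}(\mathcal Z-\mathcal L)>0$, take a design whose kernel is spanned by $\mathcal Z-\mathcal L$. TNN recovers $\mathbb L_{\mathbf r}$ under it, so safety gives $F(\mathcal Z)>F(\mathcal L)$.

(ii) By Lemma 2 in each slice, the spectra of any pair in the hypothesis of (3) satisfy (4). By Lemma 3 in each slice, every pair of spectra satisfying (4) arises in this way. ∎

**Remark 1.** *Safety also transfers the standard noise bound. Let $\mathbf y=\mathfrak X(\mathcal L^*)+\boldsymbol\xi$ with $\mathcal L^*\in\mathbb L_{\mathbf r}$ and $\|\boldsymbol\xi\|_2\le\tau$. Suppose $F$ is safe at $\mathbf r$, $\|\mathbf y-\mathfrak X(\hat{\mathcal L})\|_2\le\tau$ and $F(\hat{\mathcal L})\le F(\mathcal L^*)$. Then (3) gives*
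$$\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}\le2\tau/\kappa,\qquad\kappa:=\min\{\|\mathfrak X(\mathcal H)\|_2:\ \|\mathcal H\|_{\rm F}=1,\ \mu_{\mathbf r}(\mathcal H)\le0\}.$$
*The constant $\kappa$ does not depend on $F$, and it is positive exactly when TNN recovers $\mathbb L_{\mathbf r}$.*

## 4 Limits of Non-convex Variants

### 4.1 Safety at Every Multi-rank

The multi-rank is usually unknown, so one would like a single penalty that is safe at all multi-ranks. This leaves no room for improvement.

**Theorem 2** (Rigidity of TNN)**.** *Let $d_3\ge2$.*

*(i) A penalty $F$ is safe at every multi-rank if and only if*
$$\|\mathcal L\|_\circledast<\|\mathcal Z\|_\circledast\quad\Longrightarrow\quad F(\mathcal L)<F(\mathcal Z).\tag{5}$$
*For continuous $F$, this means that $F$ is a strictly increasing function of TNN.*

*(ii) Suppose a spectral penalty is safe at every $\mathbf r$ whose entries are all at least $r_0\ge1$. Then (5) holds whenever, in each slice, $\mathcal L$ and $\mathcal Z$ have the same $r_0$ largest singular values and these are positive.*

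*Proof.* (i) Clearly (5) implies safety. For the converse, write $|\mathcal T|=\|\overline{\mathbf T}\|_*$. Split $\mathcal T=\mathcal T_A+\mathcal T_B$, where $\mathcal T_A$ keeps slice $1$ and $\mathcal T_B$ keeps the other slices. Given $|\mathcal L|<|\mathcal Z|$, we pass from $\mathcal L$ to $\mathcal Z$ through
$$\mathcal Y=\mathcal L_A+\mathcal D,\qquad\mathcal Y'=\mathcal Z_B+\mathcal D'.$$
Here $\mathcal D=\mathcal D_A$ and $\mathcal D'=\mathcal D'_B$ occupy newly appended rows and columns, and slice $1$ of $\mathcal D$ is a multiple of an $n\times n$ identity block. Choose their norms, independently of $n$, so that
$$|\mathcal L|<|\mathcal Y|<|\mathcal Y'|<|\mathcal Z|.$$
This is possible if $\mathcal Z_A\ne0$. If $\mathcal Z_A=0$, take $\mathcal Y'=\mathcal Z$ and omit the last step below.

Let $r_1$ be the rank of slice $1$ of $\mathcal L$. For $n\ge r_1$,
$$\begin{aligned}
\mu_{\mathbf r_{\rm m}(\mathcal L)}(\mathcal Y-\mathcal L)&=(1-2r_1/n)|\mathcal D|-|\mathcal L_B|=|\mathcal Y|-|\mathcal L|-2r_1|\mathcal D|/n,\\
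\mu_{\mathbf r_{\rm m}(\mathcal Y)}(\mathcal Y'-\mathcal Y)&=|\mathcal Y'|-|\mathcal Y|,\\
\mu_{\mathbf r_{\rm m}(\mathcal Y')}(\mathcal Z-\mathcal Y')&=|\mathcal Z_A|-|\mathcal D'|=|\mathcal Z|-|\mathcal Y'|.
\end{aligned}$$
For large $n$ these margins are positive. Applying (3) at each step gives $F(\mathcal L)<F(\mathcal Z)$.

If $F$ is continuous and $|\mathcal L|=|\mathcal Z|>0$, comparing $\mathcal L$ with $(1+\varepsilon)\mathcal Z$ gives $F(\mathcal L)\le F(\mathcal Z)$. By symmetry, equality holds.

(ii) Let $\mathbf x,\mathbf z$ be the two spectra, and call their shared leading entries the common part. Let $\mathbf y$ consist of $\mathbf x_1$ followed by many small entries in slice $1$, and of the common part in the other slices. Let $\mathbf y'$ consist of the common part in slice $1$, and of $\mathbf z_k$ followed by many small entries in each slice $k\ge2$. Choose the added mass so that $\|\mathbf x\|_1<\|\mathbf y\|_1<\|\mathbf y'\|_1<\|\mathbf z\|_1$. If $\mathbf z_1$ has only $r_0$ positive entries, take $\mathbf y'=\mathbf z$ and omit the last step.

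In each step of $\mathbf x\to\mathbf y\to\mathbf y'\to\mathbf z$, no positive entry increases. By (1), the gap at the multi-rank of the earlier spectrum equals the increase in total mass. Theorem 1(ii) now gives $f(\mathbf x)<f(\mathbf z)$. ∎

**Remark 2.** *Part (ii) shows that the obstruction does not depend on vanishing slices. If ranks are known to be at least $r_0$, then, once the leading $r_0$ singular values of each slice are fixed, the penalty must still order tensors by TNN.*

### 4.2 Safety at a Fixed Tubal Rank

We next require safety at only one tubal rank, for penalties of the commonly used form
$$F(\mathcal T)=g(\boldsymbol\sigma(\overline{\mathbf T})).\tag{6}$$

**Theorem 3** (Penalties of the Fourier block-diagonal matrix)**.** *Let $r\ge1$ and $R=rd_3$.*

*(i) Let $d_3\ge2$, and let $g$ be symmetric and concave. If (6) is safe at tubal rank $r$, then on vectors with at most $R$ positive entries, $g$ depends only on the $r$ largest entries and the sum of all entries. The converse holds if $g$ is strictly increasing in each entry.*

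*(ii) Let $d_3\ge3$ and $g(\mathbf v)=\sum_i\phi(v_i)$, where $\phi$ is any function with $\phi(0)=0$. Then (6) is safe at tubal rank $r$ if and only if $\phi(t)=ct$ for some $c>0$.*

*Proof.* (i) Suppose (6) is safe. Take a sorted vector $(\mathbf a,\mathbf w)$ with $\mathbf a\in\mathbb R^r$ and $\mathbf 0\ne\mathbf w\in\mathbb R^{R-r}$. Let $c$ be the mean of $\mathbf w$. Let $\mathbf z$ equal $(\mathbf a,\mathbf w)$ in slice $1$ and vanish elsewhere. Let $\mathbf x$ equal $\mathbf a$ in slice $1$ and $(1-\varepsilon)c\mathbf 1_r$ in every other slice. Their gap is $\varepsilon\|\mathbf w\|_1>0$. Theorem 1 and concavity give
$$g(\mathbf a,\mathbf w)>g(\mathbf a,(1-\varepsilon)c\mathbf 1_{R-r})\ge(1-\varepsilon)g(\mathbf a,c\mathbf 1_{R-r})+\varepsilon g(\mathbf a).$$
Hence $g(\mathbf a,\mathbf w)\ge g(\mathbf a,c\mathbf 1_{R-r})$. The reverse inequality is (F2), which proves the claim.

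For the converse, suppose $\gamma_r(\mathbf x,\mathbf z)>0$. Sort all entries of $\mathbf x$ and $\mathbf z$ into vectors $\mathbf a$ and $\mathbf b$. For $j\le r$, the $j$ largest entries of $\mathbf z$ can be chosen at positions $(k,i)$ with $i\le r$. Deleting these positions from both arrays and using (4) gives
$$\mathrm{tail}_j(\mathbf b)>\mathrm{tail}_j(\mathbf a),\qquad0\le j\le r.$$

Define $\mathbf u\in\mathbb R^R$ by $u_i=\max\{b_i,\ell\}$, with $\ell\ge0$ chosen so that $\|\mathbf u\|_1=\|\mathbf b\|_1$. Obtain $\mathbf u'$ by replacing the last $R-r$ entries of $\mathbf u$ by their mean. Then $g(\mathbf b)\ge g(\mathbf u)=g(\mathbf u')$ by (F2) and the assumption on $g$.

For some $m\le r$, the vector $\mathbf u'$ starts with $b_1,\dots,b_m$ and is constant afterwards. Its tails agree with those of $\mathbf b$ for $j\le m$. For $m<j\le R$,
$$\mathrm{tail}_j(\mathbf u')=\tfrac{R-j}{R-m}\mathrm{tail}_m(\mathbf b)\ge\tfrac{R-j}{R-m}\mathrm{tail}_m(\mathbf a)\ge\mathrm{tail}_j(\mathbf a),$$
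because $\mathbf a$ has at most $R$ positive entries. Since $\|\mathbf u'\|_1>\|\mathbf a\|_1$, (F2) gives $g(\mathbf u')\ge g(a_1+\varepsilon,a_2,\dots)>g(\mathbf a)$ for small $\varepsilon>0$. Theorem 1 applies.

(ii) Positive multiples of TNN are safe. Conversely, suppose (6) is safe. Let $\mathbf x$ equal $b\mathbf 1_r$ in slice $1$ and $(c)$ in slices $2$ and $d_3$. Let $\mathbf z$ equal $b\mathbf 1_{r+n}$ in slice $1$. All other slices vanish. Theorem 1 gives
$$nb>2c\quad\Longrightarrow\quad n\phi(b)>2\phi(c).\tag{7}$$
Taking $c=0$ shows that $\phi>0$ on $(0,\infty)$. Iterating the case $n=1$ shows that $\phi(b)>2^j\phi(\varepsilon)$ whenever $j\ge1$ and $0<2^j\varepsilon<b$.

Fix $b,c>0$ and $\eta\in(0,1)$, and put $\varepsilon=\eta2^{-j}b$. Apply (7) to $\varepsilon$ and $c$ with $n=\lfloor2c/\varepsilon\rfloor+1$:
$$\phi(c)<\Big(\frac c\varepsilon+\frac12\Big)\phi(\varepsilon)<\Big(\frac c{\eta b}+2^{-j-1}\Big)\phi(b).$$
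Letting $j\to\infty$ and $\eta\to1$ gives $\phi(c)/c\le\phi(b)/b$. As $b$ and $c$ are arbitrary, $\phi$ is linear. ∎

**Remark 3.** *The vectors $\mathbf 1_{r+1}$ and $(\mathbf 1_r,\frac12,\frac12)$ have different $l_2$-norms. By part (i), the $\circledast-\alpha\mathrm F$ metric is therefore unsafe for every $\alpha>0$ once $r(d_3-1)\ge2$.*

*For a $3\times3\times3$ example with $\alpha=r=1$, let $\mathcal L$ have slices $\operatorname{diag}(1,0,0)$, $\operatorname{diag}(0.4,0,0)$, $\operatorname{diag}(0.4,0,0)$, and let $\mathcal Z$ have slices $\operatorname{diag}(0,1,1),\mathbf 0,\mathbf 0$. Then $\mu_1(\mathcal Z-\mathcal L)=0.2>0$. Yet the metric prefers $\mathcal Z$, since $2-\sqrt2<1.8-\sqrt{1.32}$. The cause is that (6) imitates the total rank of $\overline{\mathbf T}$ and ignores how that rank is spread over the slices.*

### 4.3 The Size of the Loss

The loss can be large, and it occurs with an order-optimal number of measurements.

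**Theorem 4** (Loss and gain in tubal rank)**.** *Let $0<\alpha<2$ and $j=\lceil\alpha\sqrt d/2\rceil$.*

*(i) Under any design, if TNN recovers $\mathbb L_{s+j}$, then the $\circledast-\alpha\mathrm F$ metric recovers $\mathbb L_s$. If the metric recovers $\mathbb L_{s+1}$, then TNN recovers $\mathbb L_s$.*

*(ii) Fix $d_1,d_2$ and $1\le r<d/2$. Let $F$ be either of the following:*

- *the $\circledast-\alpha\mathrm F$ metric, provided that $r<j$;*
- *$\sum_i\phi(\sigma_i(\overline{\mathbf T}))$, where $\phi$ is concave, $\phi(0)=0<\phi(1)$, and $\phi(t)/t\to0$ as $t\to\infty$.*

*For all sufficiently large $d_3$, there is a design with $N\le Cr(d_1+d_2)d_3$ under which TNN recovers $\mathbb L_r$ but $F$ does not recover $\mathbb L_1$. Here $C$ is an absolute constant.*

*Proof.* (i) Suppose TNN recovers $\mathbb L_{s+j}$. Let $\mathcal L\in\mathbb L_s$ and $0\ne\mathcal H\in\ker\mathfrak X$. Let $\mathbf x,\mathbf z$ be the spectra of $\mathcal L$ and $\mathcal L+\mathcal H$, and put $\mathbf p=(\mathbf z-\mathbf x)_+$. Lemmas 1 and 2 and Eq. (1) give
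$$\|\mathbf z\|_1-\|\mathbf x\|_1>2\sum_k\sum_{i\le s+j}p_{ki}.$$
Beyond position $s$, each $\mathbf p_k$ is non-ascending. It is thus a nonnegative combination of the first $s$ unit vectors and the indicators of the intervals $\{s+1,\dots,s+l\}$ with $l\le d$. Each such vector $\mathbf e$ satisfies $\alpha\|\mathbf e\|_2\le2\sum_{i\le s+j}e_i$, because $\alpha\sqrt l\le2\min\{l,j\}$. Therefore
$$\alpha(\|\mathbf z\|_2-\|\mathbf x\|_2)\le\alpha\sum_k\|\mathbf p_k\|_2<\|\mathbf z\|_1-\|\mathbf x\|_1,$$
which proves the first claim.

For the second, suppose $0\ne\mathcal H\in\ker\mathfrak X$ has $\mu_s(\mathcal H)\le0$. Put $\mathcal E=\mathcal H_{[s+1]}-\mathcal H_{[s]}$. If $\mathcal E=0$, then $\mathcal H\in\mathbb L_s$, and no penalty recovers both $\mathcal H$ and $0$. Otherwise let $\mathcal L_t=-\mathcal H_{[s]}-t\mathcal E\in\mathbb L_{s+1}$. As $t\to\infty$,
$$d_3\big(\|\mathcal L_t+\mathcal H\|_{\alpha,\circledast-\mathrm F}-\|\mathcal L_t\|_{\alpha,\circledast-\mathrm F}\big)\to\mu_s(\mathcal H)-2\|\overline{\mathbf E}\|_*+\alpha\|\overline{\mathbf E}\|_{\rm F}<0.$$
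So the metric does not recover $\mathbb L_{s+1}$.

(ii) Fix $b>0$ and put $c=(d-2r)b/d_3$. Let $\mathcal Z$ have $d$ singular values equal to $b$ in slice $1$ and vanish elsewhere. Let $\mathcal L\in\mathbb L_1$ vanish in slice $1$ and have the single singular value $c$ in every other slice. Then $\mathcal H_0=\mathcal Z-\mathcal L$ has $\mu_r(\mathcal H_0)=c>0$.

As $d_3\to\infty$, we have $\|\overline{\mathbf L}\|_*\to(d-2r)b$ and $\|\overline{\mathbf L}\|_{\rm F}\to0$. For the metric, $d_3F(\mathcal Z)=(d-\alpha\sqrt d)b<(d-2r)b$, since $r<j$. For the separable penalty, choose $b$ with $d\phi(b)<b\phi(1)$. Concavity gives $\phi(c)\ge c\phi(1)$ for $c\le1$, so $\liminf F(\mathcal L)\ge b\phi(1)>F(\mathcal Z)$. In both cases $F(\mathcal Z)<F(\mathcal L)$ for large $d_3$.

It remains to build the design. Nuclear norm minimization recovers all real $2d_1\times2d_2$ matrices of rank at most $2r$ from suitable $O(r(d_1+d_2))$ measurements [Candès and Plan, 2011]. Apply these measurements to the real representation of each slice $k\ge2$, which repeats each singular value twice. Also measure slice $1$ completely. For $d_3\ge d$, the resulting kernel $\mathbb K$ has codimension $O(r(d_1+d_2)d_3)$. Its nonzero elements vanish in slice $1$ and, by Lemma 1, have $\mu_r>0$.

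Take a design with kernel $\mathbb K+\mathbb R\mathcal H_0$. By (F1) in the slices $k\ge2$,
$$\mu_r(\mathcal K+t\mathcal H_0)\ge\mu_r(\mathcal K)+|t|c\qquad(\mathcal K\in\mathbb K).$$
So TNN recovers $\mathbb L_r$, while $F$ fails to recover $\mathcal L$. ∎

**Remark 4.** *For $d>4$ and large $d_3$, part (ii) shows that the loss $j$ in part (i) is sharp to within one. The conditions on $\phi$ cover the Schatten-$p$ ($0<p<1$), logarithmic, Laplace, capped-$l_1$, SCAD and MCP penalties with any fixed parameters. Each can fail at tubal rank one under a design for which TNN recovers every tubal rank below $d/2$.*

## 5 Safe Variants by Averaging

### 5.1 Penalties of the Averaged Singular Values

For tubal rank, safety can be restored by averaging over the slices first.

**Definition 5** (see [Lu *et al.*, 2020])**.** *The averaged singular values of $\mathcal T$ are*
$$\mathbf s(\mathcal T):=\frac1{d_3}\sum_k\boldsymbol\sigma(\widetilde{\mathcal T}^{(k)}),\qquad\text{so that}\quad\|\mathbf s(\mathcal T)\|_1=\|\mathcal T\|_\circledast.$$

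**Theorem 5** (Safety of averaged penalties)**.** *Let $r,d_3\ge1$ and $F(\mathcal T)=g(\mathbf s(\mathcal T))$.*

*(i) $F$ is safe at tubal rank $r$ if and only if $g(\mathbf z)>g(\mathbf x)$ for all vectors of singular values with $x_{r+1}=0$ and $\gamma_r(\mathbf x,\mathbf z)>0$. In particular, safety does not depend on $d_3$.*

*(ii) This holds if $g$ is symmetric, concave and nonnegative, and $g(\mathbf v,\varepsilon)>g(\mathbf v)$ whenever $\mathbf v$ has exactly $r$ positive entries and $\varepsilon>0$.*

*(iii) For $g=\|\cdot\|_1-\alpha\|\cdot\|_2$ with $\alpha\ge0$, it holds if and only if*
$$\alpha\le\alpha_r:=\frac2{\sqrt{1+(\sqrt r-\sqrt{r-1})^2}}.\tag{8}$$

*Proof.* (i) By the triangle inequality, the gap of two spectra is at most $d_3$ times the gap of their averages. Equality holds when each spectrum is the same in all slices. Apply Theorem 1.

(ii) If $\gamma_r(\mathbf x,\mathbf z)>0$, then $\mathrm{tail}_j(\mathbf z)>\mathrm{tail}_j(\mathbf x)$ for $j\le r$. For small $\varepsilon>0$, (F2) gives
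$$g(\mathbf z)\ge g(\mathbf x+\varepsilon\mathbf 1_{r+1})>g(\mathbf x+\varepsilon\mathbf 1_r)\ge g(\mathbf x).$$

(iii) Write $\theta_n=\sqrt n-\sqrt{n-1}$ and $\beta=\sqrt{1+\theta_r^2}$, so that $\alpha_r=2/\beta$.

*Necessity.* Take $\mathbf z=(\sqrt r/\theta_r,\mathbf 1_r)$ and $\mathbf x=(\sqrt{r-1}/\theta_r+\varepsilon,\mathbf 1_{r-1})$ with $0<\varepsilon<1$. Their gap is $\varepsilon$, and $g(\mathbf z)-g(\mathbf x)\to2-\alpha\beta$ as $\varepsilon\to0$.

*Sufficiency.* Let $\alpha\beta\le2$. Write $\mathbf z=(\mathbf w,\mathbf v)$ with $\mathbf w\in\mathbb R^r$, and assume $T:=\|\mathbf v\|_1>\|\mathbf w-\mathbf x\|_1$. Rescale so that $z_r=1$. Then $\|\mathbf v\|_2^2\le\min\{T,T^2\}$, and hence
$$\sqrt{B^2+\|\mathbf v\|_2^2}-B\le\theta_nT\qquad\text{for }B\ge\sqrt{n-1}.\tag{9}$$
Indeed, the left side decreases in $B$. At $B=\sqrt{n-1}$, use convexity of $\sqrt{n-1+T^2}$ for $T\le1$ and concavity of $\sqrt{n-1+T}$ for $T\ge1$.

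We will find a unit vector $\mathbf u\in\mathbb R^r$ such that $\delta:=(\|\mathbf z\|_2-\langle\mathbf u,\mathbf w\rangle)/T\ge0$ satisfies
$$\delta<\tfrac12,\qquad\delta\le u_i\le\beta-\delta\quad\text{for all }i.\tag{10}$$
This suffices. It gives $|1-\alpha u_i|\le1-\alpha\delta$ and $1-\alpha\delta>0$, so
$$g(\mathbf x)\le\langle\mathbf 1_r-\alpha\mathbf u,\mathbf x\rangle<\langle\mathbf 1_r-\alpha\mathbf u,\mathbf w\rangle+(1-\alpha\delta)T=g(\mathbf z).$$

For $r=1$, take $u_1=1$. Then (9) gives $\delta\le\sqrt2-1$, and (10) follows. For $r\ge2$, put $q=\|(z_2,\dots,z_r)\|_2$ and $p=\sqrt{q^2+\|\mathbf v\|_2^2}$.

*Case 1: $z_1\ge pz_2/q$.* Take the non-ascending unit vector $\mathbf u=(z_1,\frac pqz_2,\dots,\frac pqz_r)/\|\mathbf z\|_2$. Then $\delta T=p(p-q)/\|\mathbf z\|_2$. By (9), $\delta\le\theta_rp/\|\mathbf z\|_2<\frac12$. The Cauchy–Schwarz inequality gives $u_1+\delta\le(z_1+\theta_rp)/\|\mathbf z\|_2\le\beta$. Finally, $p(p-q)\le p^2-q^2\le T$ gives $\delta\le1/\|\mathbf z\|_2\le u_r$.

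*Case 2: $z_1<pz_2/q$.* Put $B=\sqrt{z_2^2+q^2}\ge\sqrt r$. Let $\mathbf u$ be $\mathbf w/B$ with its first entry replaced by $z_2/B$. Then
$$\delta T=\sqrt{z_1^2+p^2}-(z_1z_2+q^2)/B.$$
This is non-increasing in $z_1$ on $[z_2,pz_2/q]$, so $\delta T\le\sqrt{B^2+\|\mathbf v\|_2^2}-B$. Consequently $\delta\le1/(2B)\le u_r$, and (9) gives $\delta\le\theta_{r+1}\le\theta_3<1/(2\sqrt2)$. Since $u_1\le1/\sqrt2$,
$$(u_1+\delta)^2\le\tfrac12+\sqrt2\,\delta+\delta^2\le1+\delta^2\le\beta^2.$$
Thus (10) holds in both cases. ∎

**Remark 5.** *The strictness condition in (ii) is the one used for vectors by [Tran and Webster, 2019]. Part (iii) also covers weights above one, for which the metric is neither monotone nor bounded below.*

**Remark 6.** *For $d_3=1$, every uniform exact recovery guarantee for the nuclear norm now holds for $\|\cdot\|_*-\alpha\|\cdot\|_{\rm F}$ with $0\le\alpha\le\alpha_r$. For example, by [Cai and Zhang, 2014], either of the RIP conditions $\delta_{2r}<1/\sqrt2$ or $\delta_{4r}<\sqrt3/2$ suffices. The bound on $\delta_{4r}$ in [Li and Zhang, 2023], for $\alpha=1$, is below $\sqrt2-1$.*

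### 5.2 A Strict Gain over TNN

By Lemma 1, TNN recovers $\mathbb L_r$ exactly when $\sum_{i\le r}s_i(\mathcal H)<\sum_{i>r}s_i(\mathcal H)$ for all nonzero $\mathcal H\in\ker\mathfrak X$. The averaged $l_1-l_2$ metric removes $s_r$ from the left side, at the cost of only $s_{r+1}$ on the right.

**Theorem 6** (Null space condition for the averaged metric)**.** *Let $1\le r<d$ and $F(\mathcal T)=\|\mathbf s(\mathcal T)\|_1-\|\mathbf s(\mathcal T)\|_2$. Then $F$ recovers $\mathbb L_r$ under $\mathfrak X$ if*
$$\sum_{i\le r-1}s_i(\mathcal H)<\sum_{i\ge r+2}s_i(\mathcal H)\qquad\text{for all nonzero }\mathcal H\in\ker\mathfrak X.\tag{11}$$
*Conversely, recovery implies (11) with $\le$ in place of $<$.*

*Proof.* Assume (11), and let $g=\|\cdot\|_1-\|\cdot\|_2$. For $\mathcal L\in\mathbb L_r$ and $0\ne\mathcal H\in\ker\mathfrak X$, put $\mathbf x=\mathbf s(\mathcal L)$ and $\mathbf z=\mathbf s(\mathcal L+\mathcal H)=(\mathbf w,\mathbf v)$, where $\mathbf w\in\mathbb R^r$. Let $T=\|\mathbf v\|_1$, $e_i=|w_i-x_i|$ and $\eta=\|\mathbf e\|_1-T$.

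Apply (2) with $m=r-1$ in each slice and average. This gives $\sum_{i\in S}e_i<T$ whenever $|S|=r-1$. Hence $T>0$ and $\eta<\min_ie_i$. If $\eta<0$, then $g(\mathbf x)<g(\mathbf z)$ by Theorem 5.

Otherwise rescale so that $z_r=1$. We have
$$\|\mathbf w+\mathbf e\|_2\ge\|\mathbf w\|_2+\frac{\langle\mathbf w,\mathbf e\rangle}{\|\mathbf w\|_2},\qquad\|\mathbf z\|_2\le\|\mathbf w\|_2+\frac T{2\|\mathbf w\|_2}.$$
Therefore
$$\|\mathbf w\|_2\big(\|\mathbf w+\mathbf e\|_2-\|\mathbf z\|_2\big)\ge\sum_i\big(w_i-\tfrac12\big)e_i+\tfrac\eta2>\eta\big(\|\mathbf w\|_1-\tfrac{r-1}2\big)\ge\eta\|\mathbf w\|_2.$$
The last step uses $\|\mathbf w\|_2\le\|\mathbf w-\mathbf 1_r\|_1+\sqrt r$ and $\sqrt r\le(r+1)/2$. Since $\|\mathbf w+\mathbf e\|_1-\|\mathbf z\|_1=\eta$ and $g$ is nondecreasing, we obtain $g(\mathbf x)\le g(\mathbf w+\mathbf e)<g(\mathbf z)$.

For the converse, let $0\ne\mathcal H\in\ker\mathfrak X$ and $\mathbf h=\mathbf s(\mathcal H)$. Define $\mathcal L_t\in\mathbb L_r$ in the singular bases of each slice of $\mathcal H$. On the first $r-1$ singular pairs it equals $-\mathcal H$. On pairs $r$ and $r+1$ it is the matrix $\mathbf L$ of Lemma 3(i), with $a,b$ the corresponding singular values. Elsewhere it vanishes. For large $t$,
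$$\mathbf s(\mathcal L_t)=(h_r+t,h_1,\dots,h_{r-1}),\qquad\mathbf s(\mathcal L_t+\mathcal H)=(h_{r+1}+t,h_{r+2},\dots).$$
As $t\to\infty$, their penalties tend to the left and right sides of (11), respectively. ∎

**Remark 7.** *The gain is strict at every $r$ when $d\ge3r$. A kernel spanned by a tensor with $\mathbf s(\mathcal H)=(\mathbf 1_r,\frac12\mathbf 1_{2r})$ satisfies (11) but violates the condition of Lemma 1. For $r=1$, condition (11) says only that the kernel contains no nonzero tensor of tubal rank at most two, which any recovery method requires.*

## 6 Conclusion

We characterized the spectral penalties that inherit every uniform exact recovery guarantee of TNN, using a singular value inequality that is attained for every pair of spectra. When $d_3\ge2$, no continuous penalty other than a strictly increasing function of TNN is safe at all multi-ranks. When $d_3\ge3$, the $\circledast-\alpha\mathrm F$ metric and all nonlinear separable penalties of the Fourier singular values are unsafe even at a single positive tubal rank. Applying $l_1-l_2$ to the averaged singular values gives a variant that, for tubal rank, is never worse than TNN and is sometimes strictly better. Computing its global minimizer efficiently is not addressed here.

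## References

[Cai and Zhang, 2014] T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE TIT*, 60(1):122–132, 2014.

[Candès and Plan, 2011] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE TIT*, 57(4):2342–2359, 2011.

[Foucart, 2018] S. Foucart. Concave Mirsky inequality and low-rank recovery. *SIAM Journal on Matrix Analysis and Applications*, 39(1):99–103, 2018.

[Fulton, 2000] W. Fulton. Eigenvalues, invariant factors, highest weights, and Schubert calculus. *Bulletin of the AMS*, 37(3):209–249, 2000.

[Gribonval and Nielsen, 2007] R. Gribonval and M. Nielsen. Highly sparse representations from dictionaries are unique and independent of the sparseness measure. *Applied and Computational Harmonic Analysis*, 22(3):335–355, 2007.

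[Kilmer *et al.*, 2013] M. E. Kilmer, K. Braman, N. Hao, and R. C. Hoover. Third-order tensors as operators on matrices: A theoretical and computational framework with applications in imaging. *SIAM Journal on Matrix Analysis and Applications*, 34(1):148–172, 2013.

[Kong *et al.*, 2018] H. Kong, X. Xie, and Z. Lin. t-Schatten-$p$ norm for low-rank tensor recovery. *IEEE Journal of Selected Topics in Signal Processing*, 12(6):1405–1419, 2018.

[Li and Zhang, 2023] Y. Li and L. Zhang. RIP-based performance guarantee for low rank matrix recovery via $L_{*-F}$ minimization. *arXiv:2308.03642*, 2023.

[Lu *et al.*, 2018] C. Lu, J. Feng, Z. Lin, and S. Yan. Exact low tubal rank tensor recovery from Gaussian measurements. In *IJCAI*, 2018.

[Lu *et al.*, 2020] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, and S. Yan. Tensor robust principal component analysis with a new tensor nuclear norm. *IEEE TPAMI*, 42(4):925–938, 2020.

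[Marshall *et al.*, 2011] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2nd edition, 2011.

[Mirsky, 1960] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11:50–59, 1960.

[Oymak *et al.*, 2011] S. Oymak, K. Mohan, M. Fazel, and B. Hassibi. A simplified approach to recovery conditions for low rank matrices. In *ISIT*, 2011. arXiv:1103.1178.

[Tran and Webster, 2019] H. Tran and C. Webster. A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations. *Results in Applied Mathematics*, 3:100011, 2019. arXiv:1710.07348.

[Wang *et al.*, 2020] A. Wang, G. Zhou, Z. Jin, and Q. Zhao. An L1-L2 variant of tubal nuclear norm for guaranteed tensor recovery. 2020.

[Xu *et al.*, 2019] W.-H. Xu, X.-L. Zhao, T.-Y. Ji, et al. Laplace function based nonconvex surrogate for low-rank tensor completion. *Signal Processing: Image Communication*, 73:62–69, 2019.

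[Yue and So, 2016] M.-C. Yue and A. M.-C. So. A perturbation inequality for concave functions of singular values and its applications in low-rank matrix recovery. *Applied and Computational Harmonic Analysis*, 40(2):396–416, 2016. Preliminary version: arXiv:1209.0377.
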